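\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\rea{\mathbb{R}}
\def\intnum{\mathbb{Z}}
\def\caly{\mathcal{Y}}
\def\bfy{\mathbf{Y}}
\def\bul{\medskip\noindent $\bullet\;\;$}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Exponential Parameter Estimation from Every Initial State: The Exact Excitation Condition for Bounded Lipschitz Estimators and an Algorithm that Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recent on-line estimators for the noise-free regression $\bfy=\Omega\theta$, with $\Omega$ bounded, converge exponentially under interval excitation, provided their filters start at prescribed values. We determine when this proviso can be removed. In continuous time, an estimator with a locally Lipschitz vector field and bounded states that converges exponentially from every initial state exists if and only if, for some $\lambda>0$, the smallest eigenvalue of $\int_0^te^{\lambda s}\Omega^\top\Omega\,ds$ grows exponentially. This condition admits exponentially vanishing regressors. Sufficiency is proved with an explicit time-invariant generator of a persistently exciting regressor, tuned with such a $\lambda$. When its input filter starts at zero, interval excitation is still enough. The generator is not differentiable, and we show that no time-invariant $C^2$ estimator with bounded states converges from every initial time and state on an exponentially vanishing regressor. In discrete time, a discontinuous generator is exact from every initial state under interval excitation alone. As an application we identify a stable linear system, initially at rest, from any nonzero bounded exponential-polynomial input.
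\end{abstract}

\begin{keyword}
Parameter estimation, Persistent excitation, Interval excitation, Initial conditions, Dynamic regressor extension and mixing
\end{keyword}
\end{frontmatter}

\section{Introduction and Problem Formulation}
\label{sec1}

Many problems of identification and adaptive control lead to a linear regression equation (LRE)
\begin{equation}\label{lre}
\bfy=\Omega\theta ,
\end{equation}
in which $\bfy\in\rea^n$ and $\Omega\in\rea^{n\times q}$ are bounded measured signals and $\theta\in\rea^q$ is unknown and constant. The classical convergence theory of gradient and least-squares estimators asks for persistent excitation (PE) of $\Omega$ \cite{SASBOD}. Concurrent and composite learning \cite{CHO,PANYU} replace PE by interval excitation (IE) \cite{KRERIE}, at the cost of selecting and storing past data.

Korotina, Romero, Aranovskiy, Bobtsov and Ortega \cite[Proposition 4]{KOR} achieved exponential convergence under IE with a plain differential equation. They apply dynamic regressor extension and mixing (DREM) \cite{ARA}, followed by an LRE generator \cite{BOB} driven by energy pumping and damping \cite{YI}. The new regressor is PE and all signals are bounded. Their result is stated in continuous time (CT) and, after neglecting the square of a step size, in discrete time (DT). The later estimators of \cite{WAN} and \cite{ORTls} need only IE, have exact DT versions, and come with robustness results. Finite-time convergence is obtained by the hybrid scheme of \cite{SAO}.

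These results are global in the initial estimate, but not in the state of the estimator, since auxiliary filters must start at prescribed values. The restriction matters. If the state $\xi_1$ of the generator in \cite[Proposition 2]{KOR} starts at $\delta$ instead of $0$, the computation given there yields $Y=\Phi_2(\theta-\delta)$. The estimate then converges to $\theta-\delta$, even for a PE regressor. Dependence on initial conditions is discussed as a drawback in \cite{ORTajc} and \cite[Section 1.2]{ORTls}, and \cite[Section V]{BOB} asks how such a generator could be re-initialized automatically. Existing remedies use a sliding window \cite{ORTale}, resets at known times \cite[Section 3.3]{ORTls}, or excitation on further specified intervals \cite[Remarks 3 and 4]{SAO}. Least squares with constant forgetting needs no particular initialization, but its gain is unbounded when $\Omega$ vanishes.

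We ask for which regressors an estimator with bounded states can converge exponentially from \emph{every} initial state. The answer involves a condition between IE and PE, which we call exponential weighted excitation (EWE). For the noise-free LRE \eqref{lre} the contributions are the following.
\begin{enumerate}
\item[\textbf{C1}] We construct a time-invariant, locally Lipschitz CT generator that re-initializes itself. Under EWE, and with a sufficiently large forgetting rate, it produces a PE regressor, bounded signals and exponential convergence from every initial state. If only its input filter is started at zero, IE suffices. It therefore also delivers the CT conclusions of \cite[Proposition 4]{KOR}, under the hypothesis made there.
\item[\textbf{C2}] We prove that EWE is necessary for every locally Lipschitz CT estimator with bounded states. This holds even if the estimator is time-varying, is designed for the given regressor, and has to converge only from an open set of initial states and parameters. We also give the exact condition for convergence without a rate.
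\item[\textbf{C3}] We show that on exponentially vanishing regressors no time-invariant $C^2$ estimator with bounded states converges from every initial time and state. Hence C1 cannot be obtained from any polynomial design, such as that of \cite{KOR}.
\item[\textbf{C4}] In DT we give a discontinuous generator that is exact after finitely many steps, from every initial state, under IE alone and with no step-size assumption.
\end{enumerate}
To our knowledge, the earlier necessary and sufficient excitation conditions either concern one algorithm, as in \cite{ARA,BRU}, or presuppose correct initialization, as does the equivalence of IE and identifiability in \cite{WAN}.

Section \ref{sec2} contains the definitions and the properties of the input filter. Section \ref{sec3} proves C1--C3, and Section \ref{sec4} discusses them, including the price paid in noise sensitivity. Section \ref{sec5} treats system identification, Section \ref{sec6} proves C4, and Section \ref{sec7} concludes.

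\medskip\noindent\textbf{Notation.} $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. CT inputs are bounded and piecewise continuous, $\omega:=\sup_t\|\Omega(t)\|$, and $\tilde\theta:=\hat\theta-\theta$. Convergence is \emph{exponential} if $|\tilde\theta(t)|\le Ce^{-ct}$ for some $C,c>0$. No uniformity in the initial time or state is implied. The constant $C$ may change from line to line.

\section{Background Material}
\label{sec2}

For $\lambda>0$ put
\[
G_\lambda(t):=\int_0^te^{\lambda s}\Omega^\top(s)\Omega(s)\,ds,\qquad m_\lambda(t):=\min_{|v|=1}v^\top G_\lambda(t)v .
\]

\begin{definition}\label{def1}
The regressor $\Omega$ is
\begin{itemize}
\item PE if $\int_t^{t+T}\Omega^\top\Omega\,ds\ge\delta I_q$ for some $T,\delta>0$ and all $t\ge0$;
\item IE if $\int_0^{t_c}\Omega^\top\Omega\,ds>0$ for some $t_c>0$;
\item $\lambda$-WE (weighted excitation) if $m_\lambda(t)\to\infty$;
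\item $\lambda$-EWE if $m_\lambda(t)\ge e^{at}$ for some $a>0$ and all large $t$.
\end{itemize}
It is WE, or EWE, if the corresponding property holds for some $\lambda>0$.
\end{definition}

The last two properties persist when $\lambda$ is increased and when the time origin is moved forward. We have
\[
\text{PE}\ \Rightarrow\ \text{EWE}\ \Rightarrow\ \text{WE}\ \Rightarrow\ \text{IE}.
\]
The scalar signals $e^{-t}$, the indicator of $\bigcup_j[j!,j!+1]$, and $e^{-t^2}$ show, in this order, that no implication can be reversed.

As in \cite{KOR}, the first stage is Kreisselmeier's regressor extension (KRE) \cite{KRE}, followed by mixing \cite{ARA}:
\begin{equation}\label{kre}
\begin{aligned}
\dot Z&=-\lambda Z+\Omega^\top\bfy, & \caly&:=\adj\{\Psi\}Z,\\
\dot\Psi&=-\lambda\Psi+\Omega^\top\Omega, & \Delta&:=\det\{\Psi\}.
\end{aligned}
\end{equation}
We shall work under either of two hypotheses.
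\begin{enumerate}
\item[\textbf{H1}] $\Omega$ is IE, $Z(0)=0$ and $\Psi(0)=0$.
\item[\textbf{H2}] $\Omega$ is $\lambda$-WE, and $Z(0)\in\rea^q$, $\Psi(0)\in\rea^{q\times q}$ are arbitrary.
\end{enumerate}
For later use we allow a bounded noise $\eta$ in the measurement.

\begin{proposition}[Properties of the KRE]\label{pro1}
Let $\bfy=\Omega\theta+\eta$ and assume H1 or H2. There is $t_1$ such that, for $t\ge t_1$:
\begin{enumerate}
\item[\textbf{P1}] $0<\Delta\le\bar\Delta:=(1+\omega^2/\lambda)^q$, and $e^{q\lambda t}\Delta(t)$ is non-decreasing.
\item[\textbf{P2}] $\caly=\Delta(\theta+r)$, where $r:=\Psi^{-1}Z-\theta$ satisfies
\begin{equation}\label{rbound}
|r(t)|\le\frac{2}{m_\lambda(t)}\Big|Z(0)-\Psi(0)\theta+\int_0^te^{\lambda s}\Omega^\top\eta\,ds\Big| .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M(t):=e^{\lambda t}\Psi(t)=\Psi(0)+G_\lambda(t)$. Under either hypothesis, for large $t$ and all unit vectors $v$ we have $v^\top Mv\ge m_\lambda/2>0$. Hence $\det M>0$, $\|M^{-1}\|\le2/m_\lambda$, and the symmetric part of $M^{-1}$ is positive definite. It follows that
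\[
\tfrac{d}{dt}\ln\det M=e^{\lambda t}\tr\{\Omega M^{-1}\Omega^\top\}\ge0 .
\]
Since $\det M=e^{q\lambda t}\Delta$ and $\|\Psi\|\le1+\omega^2/\lambda$ for large $t$, we get P1. The vector inside the norm in \eqref{rbound} equals $e^{\lambda t}(Z-\Psi\theta)=Mr$, which gives P2.
\end{proof}

\section{Main Result}
\label{sec3}

\subsection{A generator that re-initializes itself}

The generator of \cite{KOR} amplifies its earliest data and keeps them forever. Ours has two registers $(\Phi_i,Y_i)\in\rea\times\rea^q$, $i=1,2$. They take turns at being emptied and amplified again, so that one of them is always large. The turns are set by an angle $\varphi\in\rea/4\intnum$, which slows down when $\Delta$ is small. Define the $4$-periodic Lipschitz functions
\[
\sigma_1(\varphi):=\max\big\{0,\,1-2\dist(\varphi,[0,\tfrac12]+4\intnum)\big\},\qquad\sigma_2(\varphi):=\sigma_1(\varphi-2).
\]
Thus $\sigma_1=1$ on $[0,\frac12]$ and $\sigma_1=0$ on $[1,\frac72]$. The generator is
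\begin{subequations}\label{gen}
\begin{align}
\dot\varphi&=\kappa\dist(\varphi,\intnum)+\Delta,\label{clock}\\
\dot\Phi_i&=2\kappa|\Phi_i|-\kappa\big[\Phi_i^2+4\sigma_i(\varphi)\big]\Phi_i+\Delta,\label{phii}\\
\dot Y_i&=2\kappa Y_i-\kappa\big[\Phi_i^2+4\sigma_i(\varphi)\big]Y_i+\caly .
\end{align}
\end{subequations}
The new regressor $\Phi:=\Phi_1+\Phi_2$ and the new output $Y:=Y_1+Y_2$ feed the gradient estimator
\begin{equation}\label{grad}
\dot{\hat\theta}=\gamma\Phi\,(Y-\Phi\hat\theta).
\end{equation}
The pumping-and-damping terms follow \cite{YI,BOB,KOR}. Equation \eqref{clock} is a piecewise linear relative of the phase model of Ermentrout and Kopell \cite{ERM}.

\begin{proposition}\label{pro2}
Consider \eqref{kre}, \eqref{gen} and \eqref{grad} with $\bfy=\Omega\theta+\eta$ and gains $\lambda>0$, $\kappa\ge2q\lambda$, $\gamma>0$. Assume H1 or H2. For all initial values of $\varphi,\Phi_i,Y_i,\hat\theta$, the solution exists for all $t\ge0$ and the following hold.
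\begin{enumerate}
\item[\textbf{F1}] All states are bounded if $r$ is bounded on $[t_1,\infty)$, and in particular if $\eta=0$.
\item[\textbf{F2}] $\Phi(t)\ge\frac12$ for all large $t$. In particular, $\Phi$ is PE.
\item[\textbf{F3}] For all large $t$,
\begin{equation}\label{main}
|\tilde\theta(t)|\le Ce^{-ct}+\sup_{s\ge\alpha t}|r(s)|,\qquad\alpha:=(1+3q\lambda/\kappa)^{-32},
\end{equation}
where $c>0$ depends only on $q$, $\omega$ and the gains.
\item[\textbf{F4}] If $\eta=0$, then $\hat\theta\to\theta$. The convergence is exponential under H1, and also under H2 if $\Omega$ is $\lambda$-EWE.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof has five steps: bounds on the $\Phi_i$, timing of the angle, PE of $\Phi$, loss of memory of the registers, and convergence. Since $\kappa\ge2q\lambda$, P1 gives
\begin{equation}\label{mono}
e^{\kappa t/2}\Delta(t)\ \text{ is positive and non-decreasing for }t\ge t_1 .
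\end{equation}

\subsubsection*{(i) Bounds on $\Phi_i$}
The states of \eqref{kre} are bounded, and the cubic term in \eqref{phii} keeps $\Phi_i$ bounded. The equations for $Y_i$ and $\hat\theta$ are linear with bounded coefficients, so the solution is global.

While $\Phi_i\le0$ and $t\ge t_1$ we have $\dot\Phi_i\ge-2\kappa\Phi_i+\Delta$. Hence
\[
\tfrac{d}{dt}(e^{2\kappa t}\Phi_i)\ge e^{2\kappa t}\Delta(t)\ge e^{2\kappa t_1}\Delta(t_1)>0,
\]
and $\Phi_i$ becomes positive in finite time. It stays positive, because $\dot\Phi_i=\Delta>0$ at $\Phi_i=0$. Put $\bar\Phi:=2+\bar\Delta/\kappa$. When $\Phi_i\ge\bar\Phi$ we have $\dot\Phi_i\le-2\kappa\bar\Phi+\bar\Delta\le-\bar\Delta$. So there is $t_2\ge t_1$ such that, for $t\ge t_2$,
\begin{equation}\label{pos}
0<\Phi_i\le\bar\Phi,\qquad\dot\Phi_i=a_i\Phi_i+\Delta,\qquad\dot Y_i=a_iY_i+\caly,
\end{equation}
where $a_i:=\kappa(2-\Phi_i^2-4\sigma_i)$.

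\subsubsection*{(ii) Timing of the angle}
Lift $\varphi$ to the real line. It is strictly increasing for $t\ge t_2$. Fix $s\ge t_2$ and put $\delta:=\Delta(s)$, so that $\Delta(s+\tau)\ge\delta e^{-\kappa\tau/2}$. Consider the times $s+\tau$ before $\varphi$ reaches the next multiple of $\frac12$, and let $w(\tau):=\dist(\varphi(s+\tau),\intnum)\in[0,\frac12]$.

If $\varphi$ is moving away from an integer, then $\dot w=\kappa w+\Delta$, and
\[
\tfrac12\ge w(\tau)\ge\tfrac{2\delta}{3\kappa}\big(e^{\kappa\tau}-e^{-\kappa\tau/2}\big)\ge\tfrac{2\delta}{3\kappa}\big(e^{\kappa\tau/2}-1\big).
\]
If it is approaching an integer, then $\dot w=-\kappa w-\Delta$, and
\[
0\le e^{\kappa\tau}w(\tau)\le\tfrac12-\tfrac{2\delta}{\kappa}\big(e^{\kappa\tau/2}-1\big).
\]
In both cases $e^{\kappa\tau/2}\le1+\kappa/\delta$. Therefore $\varphi$ reaches every sufficiently large multiple of $\frac12$.

For large $j$ define $s_j\ge t_2$ by $\varphi(s_j)=j/2$, and put $T_j:=s_{j+1}-s_j$ and $K_j:=1+\kappa/\Delta(s_j)$. The bound just proved and $\dot\varphi\le\kappa/2+\bar\Delta$ give
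\begin{equation}\label{tj}
\frac1{\kappa+2\bar\Delta}\le T_j\le\frac2\kappa\ln K_j .
\end{equation}
By P1, $\ln K_j\le q\lambda s_j+C$. Hence $T_j\le(3q\lambda/\kappa)s_j$ for large $j$, and
\begin{equation}\label{ratio}
s_{j+8}\le Rs_j,\qquad R:=(1+3q\lambda/\kappa)^8 .
\end{equation}

Now let $j$ be even. On $[s_j,s_{j+1}]$ the variable $w$ goes from $0$ to $\frac12$, so
\begin{equation}\label{half}
\int_0^{T_j}e^{\kappa(T_j-\tau)}\Delta(s_j+\tau)\,d\tau=\frac12 .
\end{equation}
By \eqref{mono}, $\Delta(s_j+\tau)\le\Delta(s_{j+1})e^{\kappa(T_j-\tau)/2}$. Substituting in \eqref{half} gives $\kappa/\Delta(s_{j+1})\le\frac43e^{3\kappa T_j/2}$, and so $\ln K_{j+1}\le1+\frac32\kappa T_j$. For every large index $l$, \eqref{mono} and \eqref{tj} give
\[
K_{l+1}\le1+e^{\kappa T_l/2}(K_l-1)\le K_l^2 .
\]
Consequently $T_{j+k}\le2^{k-1}(2/\kappa+3T_j)$ for $k\ge1$. Summing over $k=1,\dots,7$ and using the lower bound in \eqref{tj}, we obtain
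\begin{equation}\label{frac}
s_{j+8}-s_j\le NT_j\quad(j\text{ even}),\qquad N:=1+127(5+4\bar\Delta/\kappa).
\end{equation}

\subsubsection*{(iii) PE of $\Phi$}
Take a revolution that starts after $t_2$, and read $\varphi$ modulo $4$. While $\varphi\in[1,\frac72]$ we have $\sigma_1=0$, so
\[
\dot\Phi_1\ge\kappa\Phi_1+\Delta\qquad\text{whenever }\Phi_1\le1 .
\]
While $\varphi\in[1,\frac32]$, the variable $w=\varphi-1$ solves $\dot w=\kappa w+\Delta$ and starts from $0<\Phi_1$. The difference $\Phi_1-w$ cannot have a first zero. Indeed, just before such a zero we would have $\Phi_1\le1$, and hence $\frac{d}{dt}(\Phi_1-w)\ge\kappa(\Phi_1-w)>0$.

Thus $\Phi_1>\frac12$ when $\varphi=\frac32$. This persists until $\varphi=\frac72$, since $\dot\Phi_1>0$ at $\Phi_1=\frac12$. In the same way $\Phi_2>\frac12$ for $\varphi\in[\frac72,\frac{11}2]$. The two arcs cover the circle and both $\Phi_i$ are positive, which proves F2.

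\subsubsection*{(iv) Loss of memory of the registers}
For $t\ge t_2$ put $\varepsilon_i:=Y_i/\Phi_i-\theta$ and $p_i:=\Delta/\Phi_i>0$. These quotients are used only in the analysis. From \eqref{pos} and P2,
\begin{equation}\label{eps}
\dot\varepsilon_i=-p_i(\varepsilon_i-r).
\end{equation}
We show that $p_i$ is bounded below on average, however small $\Delta$ is.

Let $j\equiv0\pmod8$ if $i=1$, and $j\equiv4\pmod8$ if $i=2$. We call $[s_j,s_{j+8}]$ a \emph{cycle} of register $i$. On $[s_j,s_{j+1}]$ we have $\sigma_i=1$, so $a_i\le-2\kappa$. Write $T:=T_j$ and $I(\tau):=\int_{s_j}^{s_j+\tau}p_i\,ds$. Since $\dot\Phi_i=(a_i+p_i)\Phi_i$,
\[
\Phi_i(s_j+\tau)\le\bar\Phi e^{-2\kappa\tau+I(\tau)},\qquad\text{and so}\qquad\frac{d}{d\tau}e^{I(\tau)}\ge\frac{e^{2\kappa\tau}\Delta(s_j+\tau)}{\bar\Phi}.
\]
The function $g(\tau):=e^{\kappa\tau/2}\Delta(s_j+\tau)$ is non-decreasing. Pairing $\tau$ with $T-\tau$ and then using \eqref{half}, we get
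\[
\int_0^Te^{2\kappa\tau}\Delta(s_j+\tau)\,d\tau=\int_0^Te^{3\kappa\tau/2}g(\tau)\,d\tau\ge\int_0^Te^{3\kappa(T-\tau)/2}g(\tau)\,d\tau=\tfrac12e^{\kappa T/2}.
\]
Hence $e^{I(T)}\ge1+e^{\kappa T/2}/(2\bar\Phi)$. The inequality $y^\beta\le1+\beta y$, valid for $y>0$ and $0<\beta\le1$, gives $I(T)\ge\kappa T/(4\bar\Phi)$. By \eqref{frac},
\[
\int_{s_j}^{s_{j+8}}p_i\,ds\ge\mu\,(s_{j+8}-s_j),\qquad\mu:=\frac{\kappa}{4\bar\Phi N}.
\]
By \eqref{ratio}, for large $t$ the cycles contained in $[t/R^3,t]$ cover $[t/R^2,t/R]$. Therefore
\begin{equation}\label{avg}
\int_{t/R^3}^tp_i\,ds\ge\frac{\mu(R-1)}{R^2}\,t .
\end{equation}

\subsubsection*{(v) Boundedness and convergence}
We may assume that $r$ is bounded on $[t_1,\infty)$, since otherwise the right-hand side of \eqref{main} is infinite. If $\eta=0$, this assumption holds by \eqref{rbound}.

By \eqref{eps}, $\varepsilon_i(t)$ is a convex combination of its value at any earlier time $s\ge t_2$ and of the values of $r$ on $[s,t]$. The earlier value has weight $\exp(-\int_s^tp_i)$. So $\varepsilon_i$ and $Y_i=\Phi_i(\theta+\varepsilon_i)$ are bounded, and \eqref{avg} gives, for large $t$,
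\begin{equation}\label{epsb}
|\varepsilon_i(t)|\le Ce^{-\mu(R-1)t/R^2}+\sup_{s\ge t/R^3}|r(s)| .
\end{equation}
Equation \eqref{grad} reads
\[
\dot{\tilde\theta}=-\gamma\Phi^2(\tilde\theta-\varepsilon),\qquad\varepsilon:=(\Phi_1\varepsilon_1+\Phi_2\varepsilon_2)/\Phi .
\]
The same argument shows that $\tilde\theta$ is bounded, which proves F1. Applied on $[t/R,t]$, together with F2, it gives
\[
|\tilde\theta(t)|\le Ce^{-\gamma(R-1)t/(4R)}+\sup_{s\ge t/R}\max_i|\varepsilon_i(s)| .
\]
Inserting \eqref{epsb} we obtain \eqref{main}, with $\alpha=R^{-4}$ and
\begin{equation}\label{rate}
c=(R-1)\min\{\gamma/(4R),\ \mu/R^3\}.
\end{equation}
Finally let $\eta=0$. By \eqref{rbound}, $r=0$ under H1, and $\sup_{s\ge\alpha t}|r(s)|\le C/m_\lambda(\alpha t)$ under H2. This proves F4.
\end{proof}

\subsection{Necessity of the excitation condition}

In the rest of this section $\eta=0$.

\begin{definition}\label{def2}
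A \emph{Lipschitz estimator} for a given regressor $\Omega$ is a system
\begin{equation}\label{est}
\dot x=f(t,x,\bfy(t)),\qquad\hat\theta=h(t,x),\qquad x\in\rea^\nu .
\end{equation}
Here $f$ is locally bounded and measurable in $t$. On each bounded set, $f$ is Lipschitz in $(x,\bfy)$ and $h$ is Lipschitz in $x$, with constants independent of $t$. Some coordinates of $x$ may be angles, in which $f$ and $h$ are periodic. These coordinates are disregarded when we speak of boundedness.
\end{definition}

Through $t$, the maps may depend on $\Omega$ in any way, including on its future. The class contains the gradient and DREM estimators, the CT estimators of \cite{KOR,WAN,ORTls}, and \eqref{kre}, \eqref{gen}, \eqref{grad}.

\begin{proposition}\label{pro3}
Consider a Lipschitz estimator. Suppose that for all $(x(0),\theta)$ in a nonempty open set $U$ the solution is bounded on $[0,\infty)$ and $\hat\theta\to\theta$. Then $\Omega$ is WE. If the convergence is exponential for each pair in $U$, with constants that may depend on the pair, then $\Omega$ is EWE.
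\end{proposition}

\begin{proof}
We integrate backwards to find an initial state that hides a change of $\theta$.

\subsubsection*{(i) Backward solutions}
Fix $(x_0,\theta)\in U$, with solution $x(t)$. Take $\rho\in(0,1]$ such that $U$ contains the product of the closed balls of radius $\rho$ around $x_0$ and $\theta$. Let $L>0$ be a Lipschitz constant of $f$ for states within distance $1$ of the trajectory and for $|\bfy|\le\omega(|\theta|+1)$. For a unit vector $v$ put
\[
J_v(t):=\int_0^te^{Ls}|\Omega(s)v|\,ds .
\]
Fix $\lambda>2L$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
v^\top G_\lambda(t)v\ge(\lambda-2L)J_v^2(t).
\end{equation}
Suppose that $0<\delta\le\rho$ and $L\delta J_v(\tau)<\rho$. Let $x_\tau$ be the solution for the parameter $\theta+\delta v$ with final value $x_\tau(\tau)=x(\tau)$. Gronwall's inequality in reverse time shows that it exists on $[0,\tau]$ and that
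\begin{equation}\label{back}
|x_\tau(t)-x(t)|\le L\delta\int_t^\tau e^{L(s-t)}|\Omega(s)v|\,ds<\rho .
\end{equation}
In particular $(x_\tau(0),\theta+\delta v)\in U$.

\subsubsection*{(ii) Proof of WE}
Suppose that $J_v(\infty)<\infty$ for some $v$, and choose $\delta\in(0,\rho]$ with $L\delta J_v(\infty)<\rho$. Along some sequence $\tau\to\infty$ the points $x_\tau(0)$ converge to a point $x_0'$, and $(x_0',\theta+\delta v)\in U$. By continuous dependence and \eqref{back}, the solution $x'$ of this pair satisfies
\[
|x'(t)-x(t)|\le L\delta\,[J_v(\infty)-J_v(t)]\to0 .
\]
The two estimates then have the same limit, although the parameters differ. This is a contradiction.

By \eqref{cs}, $v^\top G_\lambda(t)v\to\infty$ for every unit vector $v$. For each $B>0$ the compact sets $\{|v|=1:\ v^\top G_\lambda(t)v\le B\}$ decrease with $t$ and have empty intersection. They are therefore empty for large $t$, that is, $m_\lambda(t)\to\infty$.

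\subsubsection*{(iii) Proof of EWE}
For each positive integer $k$, let $U_k$ be the set of pairs in $U$ for which $|x(t)|\le k$ and $|\tilde\theta(t)|\le ke^{-t/k}$ for all $t\ge0$. These sets are closed in $U$ and cover it. By Baire's theorem some $U_k$ has nonempty interior. Carry out step (i) with this interior in place of $U$.

Let $\tau$ be so large that $\delta:=3ke^{-\tau/k}\le\rho$. If $L\delta J_v(\tau)<\rho$ for some $v$, then $x$ and $x_\tau$ both come from pairs in $U_k$ and give the same estimate at time $\tau$. This forces $\delta\le2ke^{-\tau/k}$, which is false. Hence
\[
J_v(\tau)\ge\frac{\rho}{3kL}e^{\tau/k}
\]
for all unit vectors $v$ and all large $\tau$. By \eqref{cs}, $\Omega$ is $\lambda$-EWE.
\end{proof}

Propositions \ref{pro2} and \ref{pro3}, with the invariance of WE and EWE under time shifts, give the characterization.

\begin{corollary}\label{cor1}
For the LRE \eqref{lre} with bounded $\Omega$, the following are equivalent.
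\begin{enumerate}
\item[(a)] $\Omega$ is EWE.
\item[(b)] Some Lipschitz estimator has bounded solutions and converges exponentially for a nonempty open set of pairs $(x(0),\theta)$.
\item[(c)] For all sufficiently large $\lambda$, all $\kappa\ge2q\lambda$ and all $\gamma>0$, the estimator \eqref{kre}, \eqref{gen}, \eqref{grad} has bounded solutions and converges exponentially, for every $\theta$, initial time and initial state.
\end{enumerate}
The equivalence remains true if EWE is replaced by WE and the word ``exponentially'' is deleted.
\end{corollary}

\subsection{Smooth estimators do not suffice}

The vector field \eqref{gen} has corners. For a time-invariant design, some loss of smoothness is unavoidable.

\begin{proposition}\label{pro4}
Let $\|\Omega(t)\|\le Ce^{-at}$ with $a>0$. Consider an estimator $\dot x=f(x,\Omega,\bfy)$, $\hat\theta=h(x)$, where $f$ is $C^2$, $h$ is continuous, and angles are allowed as in Definition \ref{def2}. Then there are $\theta$, $t_0\ge0$ and $x(t_0)$ for which the solution is unbounded or $\hat\theta$ does not converge to $\theta$.
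\end{proposition}

\begin{proof}
Suppose the contrary, and take a solution for $\theta=0$. Its set of limit points $\mathcal K$ is nonempty and compact, and $h=0$ on $\mathcal K$. Since the inputs tend to zero, $\mathcal K$ is invariant under $\dot x=f(x,0,0)$ \cite{MAR}.

By the Krylov--Bogolyubov theorem, $\mathcal K$ carries an invariant probability measure. By Oseledets' theorem \cite{OSE,BARPES}, it then contains an orbit $z(t)$ whose variational equation is Lyapunov regular. This means that, with $A(t):=\partial_xf(z(t),0,0)$, the equation $\dot w=A(t)w$ has a fundamental matrix $X(t)$, with columns $X_i$, such that
\[
\tfrac1t\ln|X_i(t)|\to\chi_i\in\rea,\qquad\tfrac1t\ln|\det X(t)|\to\textstyle\sum_i\chi_i .
\]
Let $X^i$ be the rows of $X^{-1}$. Hadamard's inequality gives $|X^i|\le\prod_{l\ne i}|X_l|/|\det X|$. With $b:=a/2$ we therefore have
\[
|X_i(t)|\le Ce^{(\chi_i+b/8)t},\qquad|X^i(t)|\le Ce^{(-\chi_i+b/8)t},\qquad t\ge0 .
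\]

We use the Lyapunov--Perron method. For $t\ge t_0$ define
\[
\mathcal T[u](t):=\sum_{\chi_i<-3b/2}X_i(t)\int_{t_0}^tX^iu\,ds-\sum_{\chi_i\ge-3b/2}X_i(t)\int_t^\infty X^iu\,ds ,
\]
which solves $\dot w=Aw+u$. Suppose that $|u(s)|\le e^{-2bs}$. Each term of the second sum is then at most $Ce^{-7bt/4}$. Using $e^{-2bs}\le e^{-3bs/2}$, each term of the first sum is at most $Ce^{-5bt/4}$. Hence
\begin{equation}\label{green}
|\mathcal T[u](t)|\le Ce^{-bt_0/4}e^{-bt},
\end{equation}
with $C$ independent of $t_0$.

Fix $\theta\ne0$ and put
\[
g(t,w):=f(z+w,\Omega,\Omega\theta)-f(z,0,0)-Aw .
\]
Since $f$ is $C^2$, for $|w|\le e^{-bt}$ we have $|g|\le Ce^{-2bt}$ and $\|\partial_wg\|\le Ce^{-bt}$. Consider the continuous functions on $[t_0,\infty)$ with the norm $\sup_te^{bt}|w(t)|$. By \eqref{green}, for large $t_0$ the map $w\mapsto\mathcal T[g(\cdot,w)]$ is a contraction of the unit ball of this space into itself.

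Its fixed point gives a bounded solution $x=z+w$ of the estimator, for the parameter $\theta$, that approaches $\mathcal K$. Thus $\hat\theta\to0\ne\theta$, a contradiction.
\end{proof}

\section{Discussion}
\label{sec4}

\bul Let $\eta=0$, assume H1, and start the registers at zero. Then $\Delta\ge0$ and $\Phi_i\ge0$ for all $t$, and $Y_i-\Phi_i\theta$ solves a homogeneous linear equation from zero. So the new LRE $Y=\Phi\theta$ is exact, and each component of $\tilde\theta$ is non-increasing in absolute value. With F1 and F2, this recovers the CT result of \cite{KOR}. Proposition \ref{pro3} shows that, for regressors that are not EWE, no Lipschitz estimator with bounded states can extend that result to an open set of initial states and parameters.

\bul The vector $\Psi^{-1}Z$ is the least-squares estimate with exponential forgetting, and the computation behind \eqref{rbound} is standard. That estimate needs the gain $\Psi^{-1}$, which is unbounded if $\Omega\to0$. The point of \eqref{main} is that the same accuracy is reached with bounded gains and no division, up to an exponentially small term and a time factor $\alpha$. Note that $\alpha\to1$ as $\kappa\to\infty$.

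\bul Suppose that $\theta$ jumps, or the state is corrupted, finitely many times and at unknown instants. Taking the last such instant as the initial time, F4 gives exponential convergence to the final parameter under $\lambda$-EWE. No detector or external reset is needed.

\bul Under EWE and with $\eta=0$, any exponential rate can be assigned. Take $\kappa=2q\lambda$ and $\gamma=\lambda\ge1$. Then $R$ and $\alpha$ do not depend on $\lambda$, and $\bar\Phi$ and $N$ are bounded. By \eqref{rate}, $c\ge c_0\lambda$ with $c_0>0$ independent of $\lambda$. Next, let $m_{\lambda_0}(t)\ge e^{at}$ for large $t$, and put $b:=a/(2\lambda_0)\le\frac12$. Since $\|G_{\lambda_0}(bt)\|\le Ce^{at/2}$, for $\lambda>\lambda_0$ and large $t$ we have
\[
G_\lambda(t)\ge e^{(\lambda-\lambda_0)bt}\big[G_{\lambda_0}(t)-G_{\lambda_0}(bt)\big]\ge e^{(\lambda-\lambda_0)bt}I_q .
\]
So the rates of both terms in \eqref{main} tend to infinity with $\lambda$. We have not optimized the constants.

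\bul With noise, \eqref{main} gives $\limsup|\tilde\theta|\le\limsup|r|$. The asymptotic error is thus no larger than that of least squares with the same forgetting rate. For a PE regressor it is at most a constant times $\sup|\eta|$, by \eqref{rbound}.

For vanishing regressors we do \emph{not} obtain the bounded-input bounded-state property proved in \cite{ORTls} for an initialized estimator. No estimator that converges from every initial time and state can have it. To see this, let $\Omega\to0$, take vectors with $|v_j|=j$, and put $\eta=\Omega v_j$ on $[\tau_j,\tau_{j+1})$, with $\eta=0$ before $\tau_1$. Choose each $\tau_j$ so late that $j\|\Omega(t)\|\le\epsilon$ for $t\ge\tau_j$ and, for $j\ge2$, the estimate has come within distance $1$ of $\theta+v_{j-1}$. Then $|\eta|\le\epsilon$, but $\hat\theta$ is unbounded.

\section{Application to Identification of CT Systems}
\label{sec5}

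For two common classes of signals, EWE is no stronger than IE.

\begin{lemma}\label{lem1}
Let $\Omega$ be bounded and IE.
\begin{enumerate}
\item[(a)] If $\Omega(t)=He^{St}V$ for constant matrices $H,S,V$, then $\Omega$ is $\lambda$-EWE for every $\lambda>0$ such that all eigenvalues of $S$ have real part greater than $-\lambda/2$.
\item[(b)] If $\Omega$ is band-limited, that is, its entries extend to entire functions of exponential type that are bounded on $\rea$, then it is $\lambda$-EWE for every $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Removing the unobservable part, we may assume that $(H,S)$ is observable. By IE, $V$ is injective. If all eigenvalues of $S$ have real part greater than $-\beta$, there are $c_1,c_2>0$ such that, for $t\ge1$,
\begin{equation}\label{bohl}
\int_{t-1}^t|\Omega v|^2ds\ge c_1|e^{S(t-1)}Vv|^2\ge c_2e^{-2\beta t}|v|^2 .
\end{equation}
Hence $m_\lambda(t)\ge c_2e^{-\lambda}e^{(\lambda-2\beta)t}$, and we can take $\beta<\lambda/2$.

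(b) The function $F(s):=\det\int_s^{s+t_c}\Omega^\top\Omega\,d\tau$ is band-limited, and $F(0)>0$. A band-limited function that is not identically zero satisfies $\int_\rea|\ln|F(s)||\,(1+s^2)^{-1}ds<\infty$ \cite[Chapter III]{KOO}. So, for all large $t$, some $s\in[t/2,t-t_c]$ satisfies $F(s)\ge e^{-\lambda s/2}$; otherwise the tails of this integral would not tend to zero. The eigenvalues of the Gramian over $[s,s+t_c]$ are at most $t_c\omega^2$. Therefore
\[
m_\lambda(t)\ge e^{\lambda s}F(s)(t_c\omega^2)^{1-q}\ge e^{\lambda t/4}(t_c\omega^2)^{1-q}.\qedhere
\]
\end{proof}

Let $p:=d/dt$. Consider a stable, strictly proper plant $y_p=[B(p)/A(p)]u_p$, with $A$ monic of degree $d$ and $A,B$ coprime. For a monic Hurwitz polynomial $\Lambda$ of degree $d$, the usual parameterization \cite[Section 2.2]{SASBOD} gives \eqref{lre} with
\[
\bfy=y_p,\qquad\Omega^\top=\col\big(F(p)y_p,\,F(p)u_p\big),\qquad F(p):=\frac{\col(1,p,\dots,p^{d-1})}{\Lambda(p)} .
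\]

\begin{corollary}\label{cor2}
Let the plant and the filters $F(p)$ start at rest. Let $u_p$ be a nonzero bounded exponential polynomial, for instance a step or one decaying exponential. For all sufficiently large $\lambda$, the estimator of Proposition \ref{pro2} identifies the plant exponentially, with bounded signals, from every initial state.
\end{corollary}

\begin{proof}
The Laplace transform of $\Omega v$ is that of $u_p$ multiplied by $(Q_1B+Q_2A)/(A\Lambda)$. Here $Q_1,Q_2$ are the polynomials of degree less than $d$ whose coefficients form $v$. By coprimeness, this factor vanishes identically only if $v=0$. So $\Omega$ is IE, and Lemma \ref{lem1}(a) and F4 apply.
\end{proof}

Take the example of \cite[Section 5]{KOR}:
\[
\frac{B(p)}{A(p)}=\frac{2p+1}{p^2+p+2},\qquad\Lambda(p)=(p+10)^2,\qquad u_p=e^{-2t}+e^{-1.5t}.
\]
All exponents in $\Omega$ have real part at least $-10$, so the value $\lambda=30$ used there is large enough. Since $\Omega$ vanishes exponentially, Proposition \ref{pro4} applies too. On this example our estimator converges from every initial time and state with bounded signals, and no time-invariant $C^2$ estimator does.

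Here the filters $F(p)$ need not start at rest either. Their initial conditions change $\Omega$, and introduce a noise $\eta$, by terms of order $te^{-10t}$. The other modes of $\Omega$ have four exponents $\zeta$: the two plant poles, $-2$ and $-1.5$. The coefficient vectors of the plant poles are nonzero multiples of $(1,\zeta,0,0)$, and the other two are nonzero multiples of vectors $(*,*,1,\zeta)$. These four vectors are independent. Applying \eqref{bohl} to this slow part with $\beta=5/2$ gives $m_{30}(t)\ge c_3e^{25t}$ for some $c_3>0$ and large $t$. Then \eqref{rbound} gives $|r(t)|\le Ce^{-4t}$, and F3 gives exponential convergence.

\section{A Discrete-time LRE Generator}
\label{sec6}

The proof of Proposition \ref{pro3} uses the fact that a Lipschitz flow can be run backwards. A DT recursion can erase its state, and IE then becomes sufficient. We combine the orthogonalized projection algorithm \cite[Section 3.3]{GOOSIN} with the rule, familiar from sliding-window linear algebra \cite{BRA}, that newer rows take priority.

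The state is $\Phi(k)\in\rea^{q\times q}$, $Y(k)\in\rea^q$. Process, from top to bottom, the rows $(a,y)$ of
\begin{equation}\label{stack}
\begin{bmatrix}\Omega(k)&\bfy(k)\\ \Phi(k)&Y(k)\\ I_q&0\end{bmatrix}.
\end{equation}
If $(b_l,w_l)$ are the rows accepted so far in the current step, compute
\[
(a',y'):=(a,y)-\sum_l(ab_l^\top)(b_l,w_l).
\]
Accept $(a',y')/|a'|$ if $a'\ne0$, and discard the row otherwise. Because of the last block, exactly $q$ rows are accepted. In their order of acceptance they form $[\Phi(k+1)\ \ Y(k+1)]$. The estimate is $\hat\theta:=\Phi^\top Y$.

\begin{proposition}\label{pro5}
Let $\bfy(k)=\Omega(k)\theta$, and let $\Omega$ be IE, that is, $\sum_{j=0}^{k_d}\Omega^\top(j)\Omega(j)>0$ for some $k_d$. For all $\Phi(0)$ and $Y(0)$, the state is bounded and $\Phi(k)$ is orthogonal for $k\ge1$, hence PE. Moreover, $Y(k)=\Phi(k)\theta$ and $\hat\theta(k)=\theta$ for all $k>k_d$.
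\end{proposition}

\begin{proof}
Orthogonality holds by construction. Call a row $(a,y)$ \emph{correct} if $y=a\theta$. Let $\mathcal V_k$ be the span of the rows of $\Omega(0),\dots,\Omega(k-1)$, and let $d_k$ be its dimension. We claim that the first $d_k$ rows of $[\Phi(k)\ \ Y(k)]$ are correct and that their left parts span $\mathcal V_k$.

For $k=0$ there is nothing to prove. If the claim holds at $k$, the first $n+d_k$ rows of \eqref{stack} are correct, and their left parts span $\mathcal V_{k+1}$. Processing them yields exactly $d_{k+1}$ accepted rows, whose left parts span $\mathcal V_{k+1}$. They are linear combinations of correct rows, so they are correct. This proves the claim.

For $k>k_d$ we have $d_k=q$. Thus $Y(k)=\Phi(k)\theta$, $\hat\theta(k)=\theta$ and $|Y(k)|=|\theta|$.
\end{proof}

The algorithm does not know $d_k$, and it has no tuning parameter. It is exact as soon as the past data determine $\theta$. Because it relies on exact zero tests it is discontinuous, and we make no claim about noise.

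\section{Conclusions and Future Research}
\label{sec7}

For noise-free regressions in CT, EWE is exactly the excitation that a Lipschitz estimator with bounded states needs in order to converge exponentially from every initial state. WE plays the same role for convergence without a rate. One time-invariant generator, with a sufficiently large forgetting rate, attains both conditions, and it needs only IE when its input filter starts at zero. In DT, IE suffices from every initial state if discontinuous updates are allowed.

Two questions remain open. The first is whether $\lambda$ can be tuned on-line, with bounded states, for all EWE regressors at once. The second is the exact excitation condition for time-invariant $C^2$ estimators, which by Proposition \ref{pro4} is strictly stronger than EWE.

\appendix
\section{List of Acronyms}
\begin{center}
\begin{tabular}{l|l}
\hline
CT, DT & Continuous time, discrete time\\
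DREM & Dynamic regressor extension and mixing\\
EWE & Exponential weighted excitation\\
IE & Interval excitation\\
KRE & Kreisselmeier's regressor extension\\
LRE & Linear regression equation\\
PE & Persistent excitation\\
WE & Weighted excitation\\
\hline
\end{tabular}
\end{center}

\end{document}
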